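# Sharp lower bounds for preconditioned $\ell_q$ optimization methods in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the recovery bounds of Li, Hu, Li, Yang and Jiang for $\ell_q$ regularization $(0<q\le1)$ must depend on the normalized $q$-restricted eigenvalue modulus $\phi$. After the regularization parameter is rescaled, these bounds still exceed those of best subset selection by the factor $\phi^{-2q/(2-q)}$. We show that this factor cannot be reduced, even if $\|\beta\|_q^q$ is replaced by $\|S\beta\|_q^q$ with an arbitrary design-dependent matrix $S$, the problem is solved globally, and an oracle selects the regularization parameter. The optimal worst-case prediction loss of these methods has order $\phi^{-2q/(2-q)}\sigma^2s\log n/m$, and no method attaining it improves the $\ell_2$ recovery bound. We also treat Gaussian random designs, where exact recovery can require a nearly linear number of samples at constant sparsity. No complexity assumption is used.

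## 1 Introduction

Consider the estimation of an $s$-sparse vector $\beta^*\in\mathbb R^n$ in the linear regression model
$$y=X\beta^*+e,\qquad e\sim\mathcal N(0,\sigma^2\mathbb I_m),\tag{1}$$
where the design $X\in\mathbb R^{m\times n}$ is deterministic or random and its columns have norm at most of order $\sqrt m$. Write
$$\Delta:=\frac{\sigma^2s\log(n/s)}m .$$
Best subset selection has prediction loss $O(\Delta)$ on every design. Its squared $\ell_2$ error is $O(\phi^{-2}\Delta)$ when the restricted eigenvalue modulus of $X/\sqrt m$ is $\phi$; see [12]. The known bounds for $\ell_1$ and $\ell_q$ regularization contain a further power of $1/\phi$. We ask whether it can be avoided.

### 1.1 $\ell_1$ Optimization Problems

Under the restricted eigenvalue condition (REC), the Lasso has prediction loss $O(\phi^{-2}\sigma^2s\log n/m)$ [3]. Designs on which it is slow were given in [4, 5]. Bellec [1] proved that its dependence on the compatibility constant is necessary, and Pathak and Ma [11] proved that its estimation error can be suboptimal.

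Zhang, Wainwright and Jordan [15, Corollary 1] obtained a lower bound of order $\min\{\sigma^2,\phi^{-2}\sigma^2s/m\}$ for coordinate-separable penalties and asked about the missing logarithm. For nonconvex penalties, their bound concerns some local minimum, not the global one. The conditional lower bound of [14] concerns polynomial-time estimators with sparse output.

As Kelner, Koehler, Meka and Rohatgi [8] observed, the examples of [4, 5, 15] become easy after a change of basis. They therefore studied the preconditioned Lasso, whose penalty is $\|S\beta\|_1$. They constructed Gaussian designs on which every preconditioner needs polynomially many noiseless samples at logarithmic sparsity, and linearly many at polylogarithmic sparsity; see also [9]. These results do not determine the dependence on $\phi$ and do not cover nonconvex penalties.

### 1.2 $\ell_q$ Optimization Problems

Li, Hu, Li, Yang and Jiang [10] studied the problem
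$$(\mathrm{RP}_{\rho,\lambda})\qquad\min_\beta\ \frac1{2m}\|y-X\beta\|_2^2+\lambda\rho(\beta)$$
with $\rho(\beta)=\|\beta\|_q^q$. Under the $q$-REC, their Theorem 2 bounds the prediction loss and the squared $\ell_2$ error of a global solution by
$$O\big((\lambda/\phi^q)^{\frac2{2-q}}s\big)\quad\text{and}\quad O\big((\lambda/\phi^2)^{\frac2{2-q}}s\big).$$
Their parameter satisfies $\lambda\ge\frac52\sigma^2$. It can be lowered to the scale suggested by Zhang and Zhang [13] (see Proposition 3), and the two bounds then become
$$O\Big(\phi^{-\frac{2q}{2-q}}\,\frac{\sigma^2s\log n}m\Big)\quad\text{and}\quad O\Big(\phi^{-\frac4{2-q}}\,\frac{\sigma^2s\log n}m\Big).\tag{2}$$
We know of no earlier matching lower bound for global solutions when $q<1$, or for preconditioned methods at any $q$.

### 1.3 Contributions of This Paper

We construct one covariance matrix that defeats all penalties $\|S\beta\|_q^q$, with no restriction on the number of rows of $S$, as well as their group versions.

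Our main result is Theorem 1. Suppose that such a method, with oracle tuning, has prediction loss at most $P\Delta$ and squared $\ell_2$ error at most $E\phi^{-2}\Delta$. Thus $P$ and $E$ are the factors lost against best subset selection. Unless the prediction loss is nearly that of ordinary least squares, we prove that
$$P^{2-2q}E^q\ge c\,\phi^{-2q}.\tag{3}$$
When $n\ge s^2$, the bounds (2) attain (3) up to a constant. Hence the first bound in (2) cannot be improved, including its factors $s$ and $\log n$, and the second cannot be improved while the first is retained. For the weighted Lasso, this supplies the logarithm missing in [15]. Theorem 2 extends the prediction bound to Gaussian designs with $m\ll n$. Theorem 3 bounds the sample size needed for exact recovery and applies at constant sparsity.

The proof compares the penalty on three random vectors. Two are sparse signals, one weak and one strong, on which the penalty must be small to avoid bias. The third fits the noise, and the penalty must be large on it. Proposition 2 shows that these requirements conflict.

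The separation into a noise barrier and a large-signal bias is due to Bellec [1] for convex penalties. For $q<1$ the bias of a very large signal vanishes, so Lemma 5 instead sums over all amplitudes. The idea of building a hard covariance from a sparse expander matrix comes from [8, 9].

Section 2 constructs the design and proves the comparison inequality. Sections 3 and 4 treat deterministic and random designs, respectively.

Throughout, $q\in(0,1]$ and $\eta\in(0,1]$ are fixed. Positive constants $c,C$ depend only on $q$ and $\eta$ unless stated otherwise, and may change from line to line. We write $\mathbf e_j$ for the coordinate vectors, $\|x\|_\Sigma:=\|\Sigma^{1/2}x\|_2$, and $\mathbb E[\xi;\mathscr A]$ for the expectation of $\xi$ times the indicator of $\mathscr A$.

## 2 Restricted Eigenvalue Conditions and Preconditioned Penalties

Let $a>0$, $1\le s\le t$ and $s+t\le n$. The modulus introduced in [10] is
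$$\phi_q(s,t,a,X):=\min\left\{\frac{\|X\delta\|_2}{\|\delta_{J\cup J(\delta;t)}\|_2}:\ \delta\ne0,\ |J|\le s,\ \|\delta_{J^c}\|_q^q\le a\|\delta_J\|_q^q\right\},$$
where $J(\delta;t)$ indexes the $t$ entries of largest absolute value outside $J$. The $q$-REC$(s,t,a)$ states that this modulus is positive.

**Definition 1.** The class $\mathcal L_q$ consists of the functions
$$\rho(\beta)=\int|\langle\alpha,\beta\rangle|^q\,d\nu(\alpha),$$
where $\nu$ is a Borel measure on $\mathbb R^n$ with $\int\|\alpha\|_2^q\,d\nu<\infty$. The *path* of $\rho$ is the set of all global solutions of $(\mathrm{RP}_{\rho,\lambda})$ as $\lambda$ ranges over $[0,\infty)$.

**Remark 1.** Every $\rho\in\mathcal L_q$ is continuous, even, subadditive and homogeneous of degree $q$. Finitely supported measures give the penalties $\|S\beta\|_q^q$. Vectors with independent symmetric stable entries give $\sum_k\|S_k\beta\|_{p_k}^q$ for $q<p_k\le2$. Thus $\mathcal L_q$ contains weighted, fused and total variation penalties, and the group $\ell_{p,q}$ penalties of [6] with $1\le p\le2$, even for overlapping groups.

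For the rest of the paper, put
$$p:=\frac{2+\eta}{1+\eta}\in(1,2).$$
Then
$$\Big(1+\frac\eta2\Big)\Big(1-\frac1p\Big)=\frac12,\qquad\Big(1+\frac\eta2\Big)\Big(1-\frac qp\Big)\ge1-\frac q2.\tag{4}$$
The inequality holds because it is affine in $q$ and true at $q=0$ and $q=1$. Fix an integer $d\ge5000$ with $(4d)^{2-p}\ge20$, and set
$$D:=2d,\qquad\Lambda:=4d,\qquad\gamma:=(12\,\mathrm e\,D^22^d)^{-1}.$$
These numbers depend only on $\eta$. We always assume that $D\le s\le n$ and that $D$ divides $n$. The first lemma is the standard random construction of an expander.

**Lemma 1.** *There is $M\in\{0,1\}^{(n/2)\times n}$, with $d$ ones in each column and $D$ ones in each row, such that any $l\le\gamma n$ columns meet at least $(d-2)l$ rows.*

*Proof.* Take $d$ independent uniform partitions of $\{1,\dots,n\}$ into blocks of size $D$, and let the rows of $M$ be the indicators of the blocks. Fix $l\le\gamma n$ columns and expose their blocks one at a time. Each of the $dl$ exposures hits a previously exposed block with conditional probability at most $lD/(n-l)\le2lD/n$. The probability that some $l$ columns produce at least $2l$ such repetitions is therefore at most
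$$(\mathrm en/l)^l\,2^{dl}\,(2lD/n)^{2l}\le3^{-l}.$$
The sum over $l\ge1$ is less than one. ∎

Fix such an $M$, and let $\Pi$ be the orthogonal projection onto $\ker M$. For $0<\phi\le1$, define
$$\Sigma:=\Pi+\phi^2(\mathbb I_n-\Pi),\qquad J_0:=\{j:\Sigma_{j,j}\ge1/4\}.\tag{5}$$

**Proposition 1.** *We have $\phi^2\mathbb I_n\preceq\Sigma\preceq\mathbb I_n$ and $|J_0|\ge n/3$. Moreover, $\phi_q(s,t,a,\Sigma^{1/2})=\phi$ for all admissible $q,t,a$.*

*Proof.* The first claim is immediate. The second follows from
$$n/2\le\operatorname{tr}\Sigma\le|J_0|+(n-|J_0|)/4.$$
The first claim shows that the modulus is at least $\phi$. Equality is attained at any row of $M$, which is an $s$-sparse eigenvector of $\Sigma$ with eigenvalue $\phi^2$. ∎

Let $h:=\lfloor s/D\rfloor$. With independent uniform signs $\varepsilon_l$, column indices $j_l$ and row indices $i_l$, define the *strong* and the *weak* signal by
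$$u:=\sum_{l=1}^h\varepsilon_l\mathbf e_{j_l},\qquad w:=\sum_{l=1}^h\varepsilon_lM_{i_l\cdot}^\top .$$
Both are $s$-sparse and have expected squared norm at most $s$. Hence
$$\Sigma w=\phi^2w,\qquad\mathbb E\|u\|_\Sigma^q\le s^{q/2},\qquad\mathbb E\|w\|_\Sigma^q\le\phi^qs^{q/2}.\tag{6}$$

Two lemmas are needed to compare the penalty on these signals with the penalty on less sparse vectors. Lemma 2 is an elementary case of the Rosenthal-type inequalities in [7]. Lemma 3 adapts the edge-counting argument of Berinde et al. [2].

**Lemma 2.** *Let $\xi_1,\dots,\xi_h$ be independent copies of a bounded variable $\xi\ge0$, independent of the signs, and let $U:=\mathbb E|\sum_l\varepsilon_l\xi_l|^q$. If $\theta>0$ and $\theta^q\ge3U/\gamma$, then*
$$\mathbb P(\xi>\theta)\le\gamma,\qquad h\,\mathbb E[\xi^q;\xi>\theta]\le6U,\qquad h\,\mathbb E\min\{\xi^2,\theta^2\}\le4\theta^2.$$

*Proof.* Let $Q:=(\sum_l\xi_l^2)^{1/2}$. Given the $\xi_l$, the signed sum has second moment $Q^2$ and fourth moment at most $3Q^4$. Hölder's inequality then gives $\mathbb EQ^q\le3U$. Hence $\mathbb P(Q>\theta)\le\gamma\le1/2$, which proves the first claim.

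The events that $\xi_l$ is the only variable exceeding $\theta$ are disjoint. By independence,
$$\mathbb EQ^q\ge\tfrac12h\,\mathbb E[\xi^q;\xi>\theta],$$
which proves the second claim.

Finally, let $x:=\mathbb E(1-\exp(-\xi^2/\theta^2))$. Then
$$\exp(-hx)\ge(1-x)^h=\mathbb E\exp(-Q^2/\theta^2)\ge\frac1{2\mathrm e},$$
so $hx\le2$. Since $x\ge\frac12\mathbb E\min\{\xi^2/\theta^2,1\}$, the third claim follows. ∎

**Lemma 3.** *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and subadditive. If at most $\gamma n$ entries of $\alpha\in\mathbb R^n$ exceed $\vartheta>0$ in absolute value, then*
$$(d-2)\sum_{|\alpha_j|>\Lambda\vartheta}\psi(|\alpha_j|)\le2\sum_{|(M\alpha)_i|>\vartheta}\psi(|(M\alpha)_i|)+4\sum_{|\alpha_j|>\vartheta}\psi(|\alpha_j|).$$

*Proof.* Order the columns so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Call a nonzero entry of $M$ *leading* if it is the first in its row. Let $c_j$ be the number of nonzero entries of column $j$ that are not leading. Lemma 1 gives $\sum_{j\le l}c_j\le2l$ for $l\le\gamma n$. Summation by parts yields
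$$\sum_{j\le l}c_j\psi(|\alpha_j|)\le2\sum_{j\le l}\psi(|\alpha_j|)\qquad(l\le\gamma n).\tag{7}$$

Let $(i,j)$ be leading with $|\alpha_j|>\Lambda\vartheta$. We have
$$|\alpha_j|\le|(M\alpha)_i|+\sum_{k\ne j,\ M_{ik}=1}|\alpha_k|.$$
The right side has $D$ terms, and those not exceeding $\vartheta$ sum to at most $D\vartheta<|\alpha_j|/2$. Discarding them and applying $\psi$ gives
$$\tfrac12\psi(|\alpha_j|)\le\psi(|(M\alpha)_i|)\mathbf 1_{\{|(M\alpha)_i|>\vartheta\}}+\sum_{k\ne j,\ M_{ik}=1,\ |\alpha_k|>\vartheta}\psi(|\alpha_k|).$$
Sum over these leading entries, which lie in distinct rows. Column $j$ occurs $d-c_j$ times on the left, and column $k$ occurs at most $c_k$ times on the right. Applying (7) to both sides gives the claim. ∎

The next proposition is the only place where the integral representation of the penalty is used.

**Proposition 2.** *Let $z\ge1$, and let $v$ be a random vector satisfying*
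$$\mathbb E|v_j|^q\le\frac{zs}n\quad(1\le j\le n),\qquad\mathbb E\,vv^\top\preceq\frac{zs}n\,\mathbb I_n.\tag{8}$$
*Then every $\rho\in\mathcal L_q$ satisfies*
$$\mathbb E\rho(v)\le C\big(z\,\mathbb E\rho(w)+z^{q/p}\,\mathbb E\rho(u)\big).\tag{9}$$

*Proof.* By Tonelli's theorem, it suffices to treat $\rho=|\langle\alpha,\cdot\rangle|^q$ with $\alpha\ne0$. Put
$$U:=\mathbb E\rho(u)>0,\qquad W:=\mathbb E\rho(w),\qquad\theta^q:=3(U+W)/\gamma,\qquad L:=z^{1/p}\theta.$$
Let $\xi:=|\alpha_j|$ and $\zeta:=|(M\alpha)_i|$ for uniform indices $j$ and $i$. Lemma 2 applies to both variables with this $\theta$.

The function $\psi(x):=\min\{x/L,(x/L)^q\}$ is nondecreasing, concave and zero at zero, hence subadditive. Define
$$F_k:=h\,\mathbb E[\psi(\xi);\xi>\Lambda^k\theta],\qquad H:=h\,\mathbb E[\psi(\zeta);\zeta>\theta]\le6W/L^q.$$
Since $\mathbb P(\xi>\theta)\le\gamma$ and $M$ has $n/2$ rows, Lemma 3 gives
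$$(d-2)F_{k+1}\le H+4F_k\qquad(k\ge0).\tag{10}$$
Lemma 2 also gives $h\,\mathbb P(\xi>\theta)\le4$, so $F_0-F_1\le4\Lambda\theta/L$. Together with (10) for $k=0$, this yields $F_0\le H+8\Lambda\theta/L$. As $4/(d-2)\le20/\Lambda\le\Lambda^{1-p}$, induction in (10) gives
$$F_k\le H+8\Lambda^{1+k(1-p)}\theta/L\qquad(k\ge0).$$

Let $\chi(x):=\psi(x)\min\{x/L,1\}$. This equals $(x/L)^2$ for $x\le L$ and $(x/L)^q$ for $x>L$. Let $k_0\ge0$ be least with $\Lambda^{k_0}\theta\ge L$, so that $\Lambda^{k_0}\le\Lambda L/\theta$. We split at the levels $\Lambda^k\theta$, use Lemma 2 below $\theta$, and sum two geometric series:
$$h\,\mathbb E\chi(\xi)\le\frac{4\theta^2}{L^2}+\sum_{k=0}^{k_0}\frac{\Lambda^{k+1}\theta}LF_k\le C\Big(H+\frac{\theta^p}{L^p}\Big)\le C\Big(\frac W{L^q}+\frac1z\Big).$$
Since $s\le2Dh$, the number $Y:=zs\,\mathbb E\chi(\xi)$ is at most $C(zW/L^q+1)$.

Finally, split $\alpha$ at level $L$. By subadditivity, Jensen's inequality and (8),
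$$\mathbb E|\langle\alpha,v\rangle|^q\le\frac{zs}n\sum_{|\alpha_j|>L}|\alpha_j|^q+\Big(\frac{zs}n\sum_{|\alpha_j|\le L}\alpha_j^2\Big)^{q/2}\le L^q(Y+Y^{q/2})\le C(zW+L^q).$$
As $L^q=3z^{q/p}(U+W)/\gamma$ and $z^{q/p}\le z$, we obtain (9). ∎

## 3 Lower Bounds for Deterministic Design

In this section $X$ is any matrix with $X^\top X=m\Sigma$. By Proposition 1, its columns have norm at most $\sqrt m$, and $\phi_q(s,t,a,X)=\phi\sqrt m$. It therefore satisfies the hypotheses of [10, Theorem 2].

In the lemmas and proofs we rescale $y$ by $1/\sigma$ and $\beta$ by $\sqrt m/\sigma$. With $A:=X/\sqrt m$ and a rescaled $\lambda$, the model and the problem become
$$y=A\beta^*+g,\quad g\sim\mathcal N(0,\mathbb I_m),\qquad\min_\beta\ \tfrac12\|y-A\beta\|_2^2+\lambda\rho(\beta).\tag{11}$$
In these units $\Delta$ becomes $s\log(n/s)$. For a solution $\hat\beta$ we write $\delta:=\hat\beta-\beta^*$.

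For $s\le K\le n/4$, define $\tau\ge1$ by $\mathbb P(|g_1|\ge\tau)=K/n$. Standard Gaussian tail bounds give
$$\tfrac12\log(n/K)\le\tau^2\le2\log(n/K).\tag{12}$$
The first lemma shows that an accurate solution requires a large $\lambda$.

**Lemma 4.** *Let $\rho\in\mathcal L_q$ and $s\le K\le n/4$. There are a random vector $v$ satisfying (8) with $z=4K/s$ and an event $\mathscr A$ of probability at least $3/4$ with the following property. On $\mathscr A$, for every $\beta^*$ and $\lambda\ge0$, if a global solution of (11) satisfies $\|A\delta\|_2^2\le cK\tau^2$, then*
$$\lambda\,\mathbb E\rho(v)\ge cK\tau^{2-q}.$$

*Proof.* Let $Z:=A^\top g\sim\mathcal N(0,\Sigma)$ and $f(x):=\operatorname{sign}(x)\mathbf 1_{\{|x|\ge\tau\}}$. Set $v_j:=f(Z_j/\sqrt{\Sigma_{j,j}})$ for $j\in J_0$, and $v_j:=0$ otherwise.

The correlation matrix $R$ of $(Z_j)_{j\in J_0}$ satisfies $R\preceq4\mathbb I$. By the Schur product theorem, so does each entrywise power $R^{\circ l}$ with $l\ge1$. If $f_l$ are the normalized Hermite coefficients of $f$, then the centered vector $(v_j)_{j\in J_0}$ has covariance
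$$\sum_{l\ge1}f_l^2R^{\circ l}\preceq\frac{4K}n\,\mathbb I .$$
Also $\mathbb E|v_j|^q\le K/n$, so (8) holds.

The same argument for $|f|$ gives $\operatorname{Var}\|v\|_0\le4K$, while $K/3\le\mathbb E\|v\|_0\le K$. By Chebyshev's inequality, $K/6\le\|v\|_0\le2K$ except with probability $144/K\le0.02$. Moreover, $\langle Z,v\rangle\ge\tau\|v\|_0/2$ and $\|Av\|_2^2\le\|v\|_0$. Using Markov's inequality for $\rho(v)$, we obtain an event $\mathscr A$ of probability at least $3/4$ on which
$$\langle g,Av\rangle\ge\frac{\tau K}{24},\qquad\|Av\|_2^2\le C_0K,\qquad\rho(v)\le20\,\mathbb E\rho(v),\tag{13}$$
where $C_0$ is an absolute constant.

Compare $\hat\beta$ with $\hat\beta+xv$ for $x>0$. By optimality and subadditivity,
$$\lambda x^q\rho(v)\ge x\langle g-A\delta,Av\rangle-\tfrac12x^2\|Av\|_2^2.$$
If $\|A\delta\|_2^2\le cK\tau^2$ with $c$ small, then $\langle g-A\delta,Av\rangle\ge\tau K/48$ on $\mathscr A$. Taking $x=\tau/(48C_0)$ proves the claim. ∎

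The next lemma shows that accuracy at all amplitudes of a signal bounds the penalty of that signal. We allow $A$ to be random, for use in section 4.

**Lemma 5.** *Let $A$ be independent of $g$ with $\mathbb EA^\top A=\Sigma$. Let $\rho\in\mathcal L_q$, $\beta\in\mathbb R^n$, $\lambda_0>0$ and $1\le r_1\le r$. Suppose that for each $B>0$ and $\beta^*=B\beta$, with probability at least $1/4$, problem (11) has for some $\lambda\ge\lambda_0$ a global solution satisfying*
$$\max\{\|A\delta\|_2,\ \|\delta\|_\Sigma,\ \phi\|\delta\|_2\}\le r,\qquad|\langle A\delta,A\beta\rangle|\le r_1\|A\beta\|_2.\tag{14}$$
*Then*
$$\lambda_0\rho(\beta)\le C\,r^{2-2q}r_1^q\,\|\beta\|_\Sigma^q.$$

*Proof.* We may assume $\beta\ne0$. Every fixed $x$ satisfies $\mathbb E\|Ax\|_2^2=\mathbb E\langle g,Ax\rangle^2=\|x\|_\Sigma^2$. Hence, for any fixed vector $\delta'$, the five inequalities
$$\|g\|_2\le5\sqrt m,\qquad\|Ax\|_2\le5\|x\|_\Sigma,\qquad|\langle g,Ax\rangle|\le5\|x\|_\Sigma\qquad(x=\beta,\delta')\tag{15}$$
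hold together with probability at least $4/5$. For each $B$ and $\delta'$ we can therefore select a realization of $(A,g)$, a parameter $\lambda\ge\lambda_0$ and a solution $\hat\beta$ satisfying (14) and (15). For any such selections, $\hat\beta/B\to\beta$ as $B\to\infty$.

Write $N:=\langle g,A\delta\rangle$. Along the ray $x\hat\beta$, $x>0$, the objective is minimal at $x=1$. Differentiating gives
$$q\lambda\rho(\hat\beta)=\langle g-A\delta,\ BA\beta+A\delta\rangle\le10\,r_1B\|\beta\|_\Sigma+N.\tag{16}$$
If $q=1$, we use $N\le5r\sqrt m$, divide by $B$ and let $B\to\infty$. This gives $\lambda_0\rho(\beta)\le10r_1\|\beta\|_\Sigma$, as required.

Now let $q<1$. For $b\ge1$, comparing $\hat\beta$ with $\hat\beta+b\delta$ gives
$$0\le-bN+(b+b^2/2)\|A\delta\|_2^2+\lambda b^q\rho(\delta),$$
and hence
$$N\le2br^2+\lambda b^{q-1}\rho(\delta).\tag{17}$$

Put $B_j:=2^jr^2/(r_1\|\beta\|_\Sigma)$ for $j\ge0$. Make the above selections successively for $B=B_j$, and denote the results by $\hat\beta^{(j)},\delta^{(j)},\lambda^{(j)},N_j$. At step $0$ take $\delta'=0$. At step $j\ge1$ take $\delta'=\delta^{(j-1)}$, which is by then a fixed vector. By (16),
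$$q\lambda^{(0)}\rho(\hat\beta^{(0)})\le10r^2+N_0.$$
For $j\ge1$, compare $\hat\beta^{(j)}$ with $2\hat\beta^{(j-1)}=B_j\beta+2\delta^{(j-1)}$. By (14), (15) and $r\ge1$,
$$\lambda^{(j)}\big(\rho(\hat\beta^{(j)})-2^q\rho(\hat\beta^{(j-1)})\big)\le N_j-2\langle g,A\delta^{(j-1)}\rangle+2\|A\delta^{(j-1)}\|_2^2\le N_j+60r^2.$$

Let $x_j:=\rho(\hat\beta^{(j)})/B_j^q$, $x_{-1}:=0$ and $\bar x:=\sup_jx_j$. Since $x_j\to\rho(\beta)$, we have $\rho(\beta)\le\bar x<\infty$. Subadditivity then gives $\rho(\delta^{(j)})\le2\bar xB_j^q$. Substituting (17) into the last two displays, we obtain, for any $b_j\ge1$,
$$x_j-x_{j-1}\le\frac1q\Big(\frac{62\,b_jr^2}{\lambda_0B_j^q}+2b_j^{q-1}\bar x\Big)\qquad(j\ge0).$$
Take $b_j:=b_02^{qj/2}$, with $b_0=b_0(q)\ge1$ so large that $\frac2q\sum_jb_j^{q-1}\le\frac12$. The series $\sum_jb_j2^{-qj}$ also converges. Summing over $j$ yields
$$\bar x\le\frac{Cr^2}{\lambda_0B_0^q}+\frac{\bar x}2,$$
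and the claim follows from the value of $B_0$. ∎

We can now prove the main theorem. The penalty may depend on $X$, $s$ and $\sigma$, and the point of the path may be selected with knowledge of $y$ and $\beta^*$.

**Theorem 1.** *Let $X^\top X=m\Sigma$, with $\Sigma$ given by (5), and let $\rho\in\mathcal L_q$. Let $P\ge E\ge1$ satisfy $n\ge CsP^{1+\eta}$. Suppose that for every $s$-sparse $\beta^*$, with probability at least $1/2$, the path of $\rho$ contains a point $\hat\beta$ with*
$$\frac1m\|X\hat\beta-X\beta^*\|_2^2\le P\Delta,\qquad\|\hat\beta-\beta^*\|_2^2\le E\phi^{-2}\Delta.\tag{18}$$
*Then*
$$P^{2-2q}E^q\ge c\,\phi^{-2q}.$$

*Proof.* Work in the units of (11). Put
$$\ell:=\log(n/s),\qquad r^2:=Ps\ell,\qquad r_1^2:=Es\ell,\qquad z:=C_1P^{1+\eta/2},\qquad K:=zs,$$
where $C_1\ge1$ is chosen below. The constant in the hypothesis on $n$ is chosen after $C_1$.

Since $P^{1+\eta/2}\le(n/s)^{1-\eta/4}$, that hypothesis ensures $n/K\ge(n/s)^{\eta/5}\ge4$. By (12),
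$$\eta\ell/10\le\tau^2\le2\ell.$$
For large $C_1$ we thus have $r^2\le cK\tau^2$, with the constant of Lemma 4. The event in the hypothesis meets $\mathscr A$ with probability at least $1/4$. On this intersection, Lemma 4 shows that $\mathbb E\rho(v)>0$ and that the parameter producing $\hat\beta$ is at least
$$\lambda_0:=cK\tau^{2-q}/\mathbb E\rho(v).$$

For each value of $u$, Lemma 5 applies with $r$ in place of $r_1$, by the Cauchy–Schwarz inequality. For each value of $w$, it applies with $r_1$, because (6) and (18) give
$$|\langle A\delta,Aw\rangle|=\phi^2|\langle\delta,w\rangle|\le\phi\|\delta\|_2\|Aw\|_2\le r_1\|Aw\|_2.$$
Averaging over $u$ and $w$ and using (6), we find
$$\lambda_0\mathbb E\rho(u)\le Cs^{q/2}r^{2-q},\qquad\lambda_0\mathbb E\rho(w)\le C\phi^qs^{q/2}r^{2-2q}r_1^q.$$
Proposition 2, applied with $4z$, now yields
$$c\,zs\tau^{2-q}=\lambda_0\mathbb E\rho(v)\le Cs^{q/2}\big(z\phi^qr^{2-2q}r_1^q+z^{q/p}r^{2-q}\big).$$
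Dividing by $zs\tau^{2-q}$ gives
$$c\le\phi^qP^{1-q}E^{q/2}+z^{q/p-1}P^{1-q/2},$$
where $c$ does not depend on $C_1$. By (4), the last term is at most $C_1^{q/p-1}$. Choose $C_1$ so that this is at most $c/2$, and square the remaining inequality. ∎

Since $\Sigma\succeq\phi^2\mathbb I_n$, the first inequality in (18) implies the second with $E=P$. Since $\Sigma\preceq\mathbb I_n$, the second implies the first with $P=E\phi^{-2}$. These two choices give the following corollary.

**Corollary 1.** *Let $X$ and $\rho$ be as in Theorem 1, and let $\phi$ be smaller than a constant depending on $q$ and $\eta$.*

*(i) If $n\ge Cs\,\phi^{-2q(1+\eta)/(2-q)}$, there is an $s$-sparse $\beta^*$ such that, with probability greater than $1/2$, every point of the path satisfies*
$$\frac1m\|X\hat\beta-X\beta^*\|_2^2\ge c\,\phi^{-\frac{2q}{2-q}}\,\frac{\sigma^2s\log(n/s)}m.$$

*(ii) If $q=1$ and $n\ge Cs\,\phi^{-4(1+\eta)}$, the same statement holds with the conclusion $\|\hat\beta-\beta^*\|_2^2\ge c\,\phi^{-4}\Delta$.*

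To confirm sharpness, we record the upper bounds (2). The proof is that of [10, Theorem 2], except for the noise term. We control it by an inequality of the null-consistency type used in [13], obtained through Maurey's random rounding.

**Proposition 3.** *Let $a>1$. Let $X$ be any matrix with columns of norm at most $\sqrt m$ and $\phi_q(s,t,a,X)\ge\phi\sqrt m$. Take $\rho=\|\cdot\|_q^q$ and*
$$\lambda=17\,\frac{a+1}{a-1}\Big(\frac{\sigma^2\log n}m\Big)^{1-q/2}.$$
*Then, with probability at least $1-1/n$, every global solution of $(\mathrm{RP}_{\rho,\lambda})$ satisfies (2), with constants depending only on $q$ and $a$.*

*Proof.* Use the units of (11) and put $\omega:=\sqrt{\log n}$, so that $\lambda=17\frac{a+1}{a-1}\omega^{2-q}$. Recall that $\mathbb P(\chi_k^2\ge x)\le2^{k/2}\exp(-x/4)$. By a union bound, with probability at least $1-1/n$, the projection of $g$ onto the span of any $k$ columns has squared norm at most $16k\omega^2$, for all $k$. On this event,
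$$\langle g,Ax\rangle\le\tfrac14\|Ax\|_2^2+16\omega^2\|x\|_0\qquad(x\in\mathbb R^n).$$

Given $\delta$, round each entry with $|\delta_j|<\omega$, independently and without bias, to $0$ or $\omega\operatorname{sign}\delta_j$. The resulting vector $x$ satisfies
$$\mathbb E\|x\|_0\le\omega^{-q}\|\delta\|_q^q,\qquad\mathbb E\|Ax\|_2^2\le\|A\delta\|_2^2+\omega^{2-q}\|\delta\|_q^q.$$
Hence $\langle g,A\delta\rangle\le\frac14\|A\delta\|_2^2+17\omega^{2-q}\|\delta\|_q^q$.

Let $J:=\operatorname{supp}\beta^*$. Comparing $\hat\beta$ with $\beta^*$ now gives
$$\tfrac14\|A\delta\|_2^2\le\frac{2\lambda}{a+1}\big(a\|\delta_J\|_q^q-\|\delta_{J^c}\|_q^q\big).$$
Thus the $q$-REC applies to $\delta$, and $\|A\delta\|_2^2\le8\lambda s^{1-q/2}(\|A\delta\|_2/\phi)^q$. This is the first bound in (2).

The entries outside $J\cup J(\delta;t)$ have squared norm at most $t^{1-2/q}\|\delta_{J^c}\|_q^2\le a^{2/q}\|\delta_J\|_2^2$. Therefore $\|\delta\|_2^2\le(1+a^{2/q})\|A\delta\|_2^2/\phi^2$, which gives the second bound. ∎

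**Remark 2.** (i) Let $n\ge s^2$, in the range of Corollary 1(i). Then no penalty in $\mathcal L_q$ improves the worst-case prediction loss of plain $\ell_q$ regularization by more than a constant. If $P=O(\phi^{-2q/(2-q)})$, Theorem 1 also forces $E=\Omega(\phi^{-2q/(2-q)})$. For $q<1$, we do not know whether a preconditioner can lower the $\ell_2$ error by accepting a larger prediction loss, within the limit set by (3).

(ii) Dividing column $j$ by $\sqrt{\Sigma_{j,j}}$ preserves sparsity, prediction loss and the class $\mathcal L_q$, and does not decrease the smallest singular value. So Corollary 1(i) also holds for a design with all column norms equal to $\sqrt m$ and modulus at least $\phi\sqrt m$.

(iii) The condition $X^\top X=m\Sigma$ requires $m\ge n$. The next section treats $m\ll n$.

## 4 Lower Bounds for Random Design

In this section the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of the noise, with $\Sigma$ given by (5). As in [8], the penalty may depend on $\Sigma$ but not on the sample. We first carry the noise barrier over to this setting.

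**Lemma 6.** *Lemma 4 holds for the Gaussian design provided that $m\ge K\tau^2$.*

*Proof.* Let $\bar g:=g/\|g\|_2$ and $Z:=X^\top\bar g\sim\mathcal N(0,\Sigma)$. Define $v$ from $Z$ as in Lemma 4. Then (8) and the bounds on $\|v\|_0$ and $\rho(v)$ are unchanged. With $A_\perp:=(\mathbb I_m-\bar g\bar g^\top)A$, we have
$$\langle g,Av\rangle=\frac{\|g\|_2}{\sqrt m}\langle Z,v\rangle,\qquad\|Av\|_2^2=\frac{\langle Z,v\rangle^2}m+\|A_\perp v\|_2^2.$$
Given $g$, the matrix $A_\perp$ is independent of $Z$, so $\mathbb E\|A_\perp v\|_2^2\le\mathbb E\|v\|_2^2\le K$. Also $\langle Z,v\rangle\ge0$ and
$$\mathbb E\langle Z,v\rangle\le n\,\mathbb E[|g_1|;|g_1|\ge\tau]\le2K\tau.$$
By Markov's inequality, $\|Av\|_2^2\le1600K^2\tau^2/m+20K\le1620K$ except with probability $0.1$. Since $m\ge K\ge10^4$, we have $\|g\|_2\ge\sqrt m/2$ except with probability $0.01$.

Thus (13) fails with probability at most $0.02+0.05+0.1+0.01<1/4$. The rest of the proof of Lemma 4 uses only (13). ∎

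**Theorem 2.** *Let $\rho\in\mathcal L_q$, and let $P\ge1$ satisfy $n\ge CsP^{1+\eta}$ and $m\ge CsP^{1+\eta}\log(n/s)$. Suppose that for every $s$-sparse $\beta^*$, with probability at least $1/2$, the path of $\rho$ contains a point $\hat\beta$ with*
$$\max\Big\{\frac1m\|X\hat\beta-X\beta^*\|_2^2,\ \|\hat\beta-\beta^*\|_\Sigma^2\Big\}\le P\Delta.$$
*Then $P\ge c\,\phi^{-2q/(2-q)}$.*

*Proof.* Follow the proof of Theorem 1 with $E=P$, so that $r_1=r$. The hypothesis on $m$ gives $m\ge K\tau^2$, and Lemma 6 replaces Lemma 4. The first condition in (14) follows from the hypothesis and $\Sigma\succeq\phi^2\mathbb I_n$. The second follows from the Cauchy–Schwarz inequality, for both $u$ and $w$. The same computation then gives $P^{2-q}\ge c\phi^{-2q}$. ∎

**Remark 3.** Theorem 2 is sharp when $n\ge s^2$ and $m\ge Cs\phi^{-2}\log n$, the sample size assumed in [10, Theorem 4]. Indeed, [10, Lemma 10] states that, with probability at least $1-\exp(-cm)$,
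$$\frac1m\|X\delta\|_2^2\ge\frac12\|\delta\|_\Sigma^2-C\frac{\log n}m\|\delta\|_1^2\qquad(\delta\in\mathbb R^n).$$
Take $a=3$. The proof of [10, Proposition 1] shows that the cone of the $q$-REC lies in that of the classical REC, so $\|\delta\|_1\le4\sqrt s\|\delta\|_\Sigma/\phi$ on it. Hence $\|X\delta\|_2^2/m\ge\|\delta\|_\Sigma^2/4$ on this cone. With high probability all columns also have norm at most $2\sqrt m$. Proposition 3, applied to $X/2$, then gives $P=O(\phi^{-2q/(2-q)})$ for plain $\ell_q$ regularization.

Our last theorem concerns the minimization problem without noise,
$$(\mathrm{CP}_\rho)\qquad\min\ \rho(\beta)\quad\text{s.t.}\quad X\beta=X\beta^*.$$

**Theorem 3.** *Let $m\ge s$, and let $\rho\in\mathcal L_q$ be not identically zero. Suppose that every $s$-sparse $\beta^*$ is a solution of $(\mathrm{CP}_\rho)$ with probability at least $1/2$. Then*
$$m\ge c\,s\min\Big\{\phi^{-\frac{2q}{2-q+\eta(1-q)}},\ (n/s)^{\frac1{1+\eta}}\Big\}.$$

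*Proof.* Let $\mu:=m/s\ge1$ and $K:=\lceil C_1s\mu^{1+\eta/2}\rceil$, with $C_1$ large. If $K>n/3$, the conclusion holds. Assume $K\le n/3$, and put
$$z:=3K/s,\qquad\Gamma:=z\,\mathbb E\rho(w)+z^{q/p}\,\mathbb E\rho(u).$$
We have $\Gamma>0$, because $\mathbb E|\langle\alpha,u\rangle|^q>0$ for every $\alpha\ne0$.

Fix an $s$-sparse $\beta^*\ne0$. Let $T$ be a uniform $K$-subset of $J_0$, independent of $X$. The principal submatrix $\Sigma_{T,T}$ has norm at most $1$ and trace at least $K/4$, so at least $K/8$ of its eigenvalues are at least $1/8$. Intersect the span of the corresponding eigenvectors with $(\Sigma\beta^*)^\perp$, and choose a $\Sigma$-orthonormal basis of the intersection. This gives $V\in\mathbb R^{n\times k}$, with $k\ge K/8-1$, such that
$$V^\top\Sigma V=\mathbb I_k,\qquad V^\top\Sigma\beta^*=0,\qquad VV^\top\preceq8\operatorname{diag}(\mathbf 1_T).$$

Given $T$, the matrix $G:=XV$ is standard Gaussian and independent of $X\beta^*$. For large $C_1$ we have $k\ge2m+2$. The vector
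$$x:=VG^\top(GG^\top)^{-1}X\beta^*$$
is feasible for $(\mathrm{CP}_\rho)$. By rotation invariance and the identity $\mathbb E(GG^\top)^{-1}=\mathbb I_m/(k-m-1)$,
$$\mathbb E[xx^\top\mid T]=\frac{m\|\beta^*\|_\Sigma^2}{k(k-m-1)}VV^\top\preceq b^2\operatorname{diag}(\mathbf 1_T),\qquad b:=\frac{C\sqrt m\,\|\beta^*\|_\Sigma}K.$$
Each index lies in $T$ with probability at most $3K/n$. By Jensen's inequality given $T$, the vector $x/b$ therefore satisfies (8).

By hypothesis, $\rho(\beta^*)\le\rho(x)$ with probability at least $1/2$. Proposition 2 gives
$$\rho(\beta^*)\le2\,\mathbb E\rho(x)\le C\big(\sqrt m\,\|\beta^*\|_\Sigma/K\big)^q\,\Gamma.$$
Average this over $\beta^*=w$ and over $\beta^*=u$, insert the results into the definition of $\Gamma$, and use (6). After division by $\Gamma$,
$$1\le C\big(\phi^qz^{1-q}+z^{q/p-q}\big)\mu^{q/2},$$
where $C$ does not depend on $C_1$. By (4), $z^{q/p-q}\mu^{q/2}\le C_1^{q/p-q}$, so the second term can be absorbed when $C_1$ is large. What remains is $\phi^q\mu^{1-q/2+\eta(1-q)/2}\ge c$, which proves the theorem. ∎

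Taking $q=1$, or taking $s=D$ and $\phi$ small, gives the following.

**Corollary 2.** *Assume the hypotheses of Theorem 3.*

*(i) If $q=1$ and $n\ge s\phi^{-2(1+\eta)}$, then $m\ge cs\phi^{-2}$. Thus no preconditioner lowers the sample size in [10, Corollary 3], taken with $t=s$, by more than a factor $O(\log n)$.*

*(ii) For every $q\in(0,1]$, if $s=D$ and $\phi\le n^{-C}$, then $m\ge c\,n^{1/(1+\eta)}$.*

**Remark 4.** For $q=1$, the bounds of [8, 9] reach order $n$, but their sparsity grows with $n$. Corollary 2(ii) gives up an arbitrarily small power of $n$. In return it holds for a sparsity depending only on $\eta$, and for the global solutions of all the nonconvex problems with $q<1$.
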